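\documentclass[10pt,a4paper]{article}
\usepackage[margin=23mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalise,noabbrev]{cleveref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb F_2}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathsf H}
\newcommand{\ones}{\boldsymbol 1}
\newcommand{\Pmax}{P_{\max}}
\DeclareMathOperator{\wt}{wt}
\title{Maximal Error of MacKay--Neal and Other Coset Codes\\on DNA Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
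We prove limits on coset codes for the quaternary insertion--deletion--substitution channel when every message must be decoded reliably. The number $t$ of reads is fixed and the deletion probability $p_D$ is positive. Kasai showed that cosets of the $(\ell,3,3)$ MacKay--Neal ensemble have vanishing average error below the symmetric information rate $J_t$. For $\ell\in\{4,5,6\}$ and all but a vanishing fraction of graphs, we show that the maximal error is bounded away from zero for every offset. For $\ell\ge7$ and error probabilities at most $0.004$, it is exponentially small for most graph--offset pairs. With three or more reads and low noise, no coset code reaches $J_t$ under maximal error. Precisely, if $t\ge3$, $p_D\to0$, and the other error probabilities are $O(p_D)$, the least redundancy of coset codes is $\Theta(p_D/t)$ bits per nucleotide, whereas $2-J_t=o(p_D)$. At every noise level, uniformly random parity checks have the exact maximal-error threshold $\min\{1,2-E_t\}$, where $E_t$ is the largest equivocation rate of any input law. Adding a vanishing fraction of pilot symbols makes every rate below $2-E_t$ achievable.
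\end{abstract}

\section{Introduction}
A DNA read is a copy of a stored strand in which symbols have been inserted, deleted, and substituted at unknown places. Kasai~\cite{KasaiDNA} recently proved that sparse linear constraints suffice on this insertion--deletion--substitution (IDS) channel. For $\ell\ge4$, a random coset of the $(\ell,3,3)$ MacKay--Neal (MN) ensemble has limiting rate $6/\ell$ bits per nucleotide. Its block error is $O(1/n)$ if that rate is below the symmetric information rate (SIR) $J_t$ of $t$ reads. As that paper notes, the guarantee for a fixed graph and offset is an average over messages. A storage system may have to protect whichever file it receives, so we ask whether the guarantee extends to the worst message.

Two standard arguments often make this distinction harmless. On a symmetric memoryless channel, all words of a linear code are equally reliable. On any channel, discarding the worse half of a code turns small average error into small maximal error. The first argument fails here because the effect of an edit depends on the stored word. The second destroys the affine structure. Fresh randomness shared with the decoder would also equalize the messages, but our codes are fixed before the message is chosen.

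The cost of algebraic structure on memoryless channels was studied by Ahlswede~\cite{Ahlswede} and, for shifted linear codes, by Ahlswede and Gemma~\cite{AG}. For adversarial edits, a linear code correcting one deletion has at most half the full rate~\cite{AFC}. Random linear codes approach this limit for a small fraction of errors, and specially built affine codes escape it~\cite{CGHL}. Recent work extends the half-rate bound to list decoding~\cite{VHT} and studies the edit distance of randomly permuted linear codes over large alphabets~\cite{LTZ}. The construction in~\cite{GSY} uses a linear hash but keeps only the unconfusable words of a coset.

Several reads are very effective for unrestricted codes. On the binary deletion channel, redundancy $\epsilon$ per symbol is attainable with $\exp(O(\log^{1/3}(1/\epsilon)))$ reads~\cite{BLS}. We show that coset codes on the IDS channel need at least $p_D/(51\epsilon)$ reads under maximal error, and that this order is attained at low noise.

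\subsection{Main theorems: coset codes under maximal error}
A coset code is an affine subspace of $\F^{2n}$, stored as $n$ nucleotides. We write $\Pmax$ for its maximal error under the best decoder. The insertion, deletion, and substitution probabilities are $p_I,p_D,p_S$. All parameters are fixed as $n\to\infty$, and \emph{with high probability} means with probability tending to one. The first theorem concerns the code $\C^0(G)$ of~\cite{KasaiDNA}.

\begin{theorem}[Degree threshold for MN codes]\label{thm:mn}
Fix $t\ge1$ and a channel with $p_D>0$.
\begin{enumerate}
\item[(a)] For $\ell\in\{4,5,6\}$ there is $\epsilon_0>0$ such that, with high probability over the graph $G$, every offset $c$ satisfies $\Pmax(c+\C^0(G))\ge\epsilon_0$.
\item[(b)] If $\ell\ge7$ and $p_I,p_D,p_S\le0.004$, then $\Pmax(c+\C^0(G))\le2^{-\Omega(n)}$ with high probability over $G$ and an independent uniform offset $c$.
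\end{enumerate}
\end{theorem}

Part~(a) leaves room for exceptional graphs and other ensembles. The next theorem covers all of them. Let $C_t^{\rm cos}$ be the supremum of the rates achievable by coset codes with $\Pmax\to0$. Define the worst-case equivocation rate by
\begin{equation}\label{eq:E}
 E_{m,t}=\max_{P_{X^m}}H(X^m\mid Y^{[t]}),\qquad
 E_t=\lim_{m\to\infty}E_{m,t}/m,
\end{equation}
where $Y^{[t]}$ denotes the $t$ reads of $X^m$.

\begin{theorem}[Redundancy of the best coset codes]\label{thm:best}
For every $t\ge1$ and every channel with $p_D>0$,
\begin{equation}\label{eq:best}
 \frac{p_D}{51t}\le 2-C_t^{\rm cos}\le E_t .
\end{equation}
Moreover, fix $\kappa>0$ and $t\ge3$, and let $p_D=p\to0$ with $p_I,p_S\le\kappa p$. Then
\begin{equation}\label{eq:low}
 E_t\le c_\kappa\,p/t\quad\text{for all sufficiently small }p,
 \qquad 2-J_t=o(p),
\end{equation}
where $c_\kappa$ depends only on $\kappa$. In this regime $2-C_t^{\rm cos}=\Theta(p/t)$ and $C_t^{\rm cos}<J_t$.
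\end{theorem}

The codes attaining the upper bound in \cref{eq:best} combine random parity checks with $o(n)$ fixed symbols, called pilots. Without pilots, the threshold can be determined exactly.

\begin{theorem}[Exact threshold for random parity checks]\label{thm:random}
Fix $t\ge1$, a channel with $p_D>0$, and a rate $0<r<2$. Let $\HH$ be a uniform binary matrix with $\lfloor(2-r)n\rfloor$ rows and $2n$ columns.
\begin{enumerate}
\item[(a)] If $r<\min\{1,2-E_t\}$, then for any offset $c$ chosen independently of $\HH$, with high probability $\Pmax(c+\ker\HH)=O(2^{-n^{1/5}})$.
\item[(b)] If $r\ge1$, there is $\epsilon_0>0$ such that with high probability every coset of $\ker\HH$ has $\Pmax\ge\epsilon_0$.
\item[(c)] If $r>2-E_t$, then with high probability every coset of $\ker\HH$ has $\Pmax=1-o(1)$.
\end{enumerate}
\end{theorem}

Consider the example $p_I=p_D=p_S=0.01$ of~\cite[App.~B]{KasaiDNA}, where $J_t>1.72$. A typical $(6,3,3)$ code has limiting rate one and vanishing average error, but no offset makes its maximal error vanish. By \cref{eq:explicit} below, $E_t<0.28$ for this channel. Random parity checks therefore stop at one bit per nucleotide, while pilots make rate $1.72$ achievable. These statements are asymptotic. The constant $\epsilon_0$ may be very small, and we do not claim efficient decoding.

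\subsection{Extension from adversarial edits to random reads}
For the zero offset and rates above one, the lower bounds in \cref{thm:mn}(a) and \cref{thm:random}(b) follow from the dimension argument of~\cite{AFC}: a large linear code meets its own cyclic shift. For other offsets the equations are inhomogeneous, and the affine codes of~\cite{CGHL} show that they can be unsolvable. We prove that, for a typical MN graph, they are solvable up to a bounded number of symbols for all offsets at once. This includes $\ell=6$, where the dimension count has no slack.

A maximum of conditional entropies, as in \cref{eq:E}, is familiar from linear source coding with an unknown memoryless source law~\cite{Csiszar}. Our lists adapt the partition construction of~\cite[Sec.~3]{KasaiDNA} to this quantity. Small lists alone do not give small maximal error, since a few competitors can have almost the same reads as the stored word. Counting edit balls controls these competitors only with a loss that depends on the noise. The additional step is \cref{prop:pairs}, which counts confusable pairs without this loss at every noise level.

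\subsection{Proof outline}
\Cref{sec:obstructions} gives two obstructions. Shifted pairs occur in every coset of a sufficiently random code of rate at least one. Long runs with movable boundaries occur in every coset code of small redundancy. For achievability, \cref{sec:lists} shows that random checks leave each word only a bounded number of significant competitors. \Cref{sec:pairs} shows that confusable words agree locally, and uses this both to count them and to design pilots. \Cref{sec:proofs} combines these steps. The MN estimates and the low-noise calculation are in \cref{app:mn,app:low}.

\section{Channel, codes, and error criterion}
\begin{definition}[IDS channel, as in~\cite{KasaiDNA}]
Identify $\A=\{\mathrm A,\mathrm C,\mathrm G,\mathrm T\}$ with $\F^2$, and place the input in a queue. Independent steps are taken until the queue is empty. With probability $p_I<1$, a uniform symbol is emitted and the queue is unchanged. With probability $p_D$, the head is removed without output. With probability $p_T=1-p_I-p_D$, the head is removed and a copy is emitted. The copy is replaced by a uniformly chosen different symbol with probability $p_S$. The $t$ reads are conditionally independent given the input.
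\end{definition}

The \emph{emission} of an input symbol is the word produced while it heads the queue. Given the input, emissions are independent. Their lengths are identically distributed, with geometric tails and mean $\lambda=(1-p_D)/(1-p_I)$. A symbol is eventually deleted with probability $d=p_D/(1-p_I)$. Put $\gamma=1-4p_S/3$ and $N=2n$. Logarithms are to base two, and $h_2$ is binary entropy.

\begin{definition}[Maximal error]
A code $\X\subseteq\A^n$ has rate $n^{-1}\log|\X|$ and redundancy two minus its rate. Its maximal error $\Pmax(\X)$ is the infimum, over possibly randomized decoders $\widehat X$, of
$\max_{x\in\X}\Prob\{\widehat X(Y^{[t]})\ne x\mid X=x\}$.
\end{definition}

\begin{definition}[MN ensemble~{\cite[Def.~3]{KasaiDNA}}]
Let $R=3/\ell$ and $K=RN\in\mathbb Z$. There are $K$ punctured variables with $\ell$ sockets each, $N$ transmitted variables with three sockets each, and $N$ checks with three sockets of each type. The graph $G$ consists of two independent uniform socket matchings. Their incidence matrices modulo two are $A\in\F^{N\times K}$ and $B\in\F^{N\times N}$. Set
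\[
 \C(G)=\{v:Au+Bv=0\text{ for some }u\},\qquad
 \C^0(G)=\{v\in\C(G):v_1=0\}.
\]
\end{definition}

Let $F_{m,t}=H(X^m\mid Y^{[t]})$ for uniform input, so that $J_t=2-\lim_m F_{m,t}/m$. Taking product priors and revealing the boundary between two blocks shows that $E_{m,t}$ is superadditive. Hence $E_t$ exists and $E_{m,t}\le mE_t$. Let $\Lambda_m$ be the length of one read of $m$ symbols. Revealing the output lengths of consecutive blocks, and charging their entropy, gives
\begin{equation}\label{eq:cut}
 E_t\le\frac{E_{m,t}+tH(\Lambda_m)}m,\qquad
 2-J_t\le\frac{F_{m,t}+tH(\Lambda_m)}m .
\end{equation}
One read determines the input once the insertion counts, deletion indicators, deleted symbols, and substitution differences are known. Thus
\begin{equation}\label{eq:explicit}
 E_t\le\frac{h_2(p_I)}{1-p_I}+h_2(d)+2d+(1-d)\bigl(h_2(p_S)+p_S\log3\bigr).
\end{equation}

The \emph{overlap} of two laws is $\omega(P,Q)=\sum_y\min\{P(y),Q(y)\}$. For every event $\mathcal B$,
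\begin{equation}\label{eq:overlap}
 P(\mathcal B)+Q(\mathcal B^c)\ge\omega(P,Q),\qquad
 \omega(P,Q)^t\le\omega(P^{\otimes t},Q^{\otimes t})\le\omega(P,Q).
\end{equation}
Write $\omega_t(x,x')$ for the overlap of the $t$-read laws of two words. A code containing distinct $x,x'$ has $\Pmax\ge\omega_t(x,x')/2$.

\section{Two obstructions from affine structure}\label{sec:obstructions}
\subsection{Why no offset removes the shifts}
\begin{lemma}[Shifted pairs in every coset]\label{lem:shift}
Let $\C\subseteq\F^N$ be a random linear code whose law is invariant under coordinate permutations. Let $S_w$ count its words of weight $w$. Suppose that, for constants $C_0,\delta>0$, the following hold with high probability:
\begin{enumerate}
\item[(i)] $|\C|\ge2^{N/2}$;
\item[(ii)] $S_w\le N^{C_0}\bigl(1+\binom Nw|\C|2^{-N}\bigr)$ for all $w$;
\item[(iii)] every word of $\C^\perp\setminus\{0,\ones\}$ has weight in $[\delta N,(1-\delta)N]$.
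\end{enumerate}
Then there is a constant $s_0$ such that, with high probability, every coset of $\{v\in\C:v_1=0\}$ contains two distinct words with a common subsequence of $n-s_0$ nucleotides. Each such coset has $\Pmax\ge p_D^{s_0t}/2$.
\end{lemma}
\begin{proof}
Condition on (i)--(iii), which preserves permutation invariance. Let $\C'$ consist of the words with $v_1=v_2=0$, with these coordinates removed, and put $N'=N-2$. Its dual $\mathcal D$ is $\C^\perp$ punctured at the same coordinates. Let $D_w$ be the weight distribution of $\mathcal D$, and let $\sigma$ be the cyclic shift by one nucleotide on $\F^{N'}$. We show that $\C'+\sigma^{-1}\C'$ has bounded covering radius.

First we bound $D_w$. For $0<z\le1$, the MacWilliams identity bounds both $\sum_{y\in\C^\perp}z^{\wt(y)}$ and $\sum_{y\in\C^\perp}z^{N-\wt(y)}$ by
\[
 \frac1{|\C|}\sum_wS_w(1-z)^w(1+z)^{N-w}
 \le N^{C_0}\bigl((N+1)2^{-N/2}(1+z)^N+1\bigr).
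\]
Put $\beta=\min\{w,N'-w\}/N'$. For $\sqrt2-1\le z\le1$, the first term dominates and puncturing costs a constant factor. Hence $D_w\le N^{O(1)}2^{-N'/2}(1+z)^{N'}z^{-\beta N'}$. Choosing $z=\max\{\sqrt2-1,\beta/(1-\beta)\}$ gives
\begin{equation}\label{eq:dual}
 \frac{D_w^2}{\binom{N'}w}\le N^{O(1)}2^{N'\Psi(\beta)},\qquad
 \Psi(\beta)=\begin{cases}
 2\beta\log(\sqrt2+1)-h_2(\beta),&\beta\le1-1/\sqrt2,\\
 h_2(\beta)-1,&\beta\ge1-1/\sqrt2.
 \end{cases}
\end{equation}
The branches agree where they meet. The first is convex and vanishes at zero, so $\Psi<0$ on $(0,1/2)$.

Next consider $\mathcal E=\{y\in\mathcal D:\sigma y\in\mathcal D\}=(\C'+\sigma^{-1}\C')^\perp$. Suppose $y$ has weight $w$, and exactly $j$ coordinates satisfy $y_i=1$ and $(\sigma y)_i=0$. The orbit of $(y,\sigma y)$ under coordinate permutations has size $\binom{N'}w\binom wj\binom{N'-w}j$, and at most $D_w^2$ of its pairs lie in $\mathcal D^2$. By invariance, $\Prob\{y\in\mathcal E\}$ is at most $\E D_w^2$ divided by this orbit size.

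There are at most $4\binom wj\binom{N'-w}j$ such words $y$. Indeed, traverse the two coordinate cycles of $\sigma$, and list separately the successors of the ones and the successors of the zeros. The first list has $j$ zeros, and the second has $j$ ones. The lists and the two starting bits determine $y$. Summing over $j$, the expected number of weight-$w$ words in $\mathcal E$ is at most $4(N'+1)\E D_w^2/\binom{N'}w$.

By \cref{eq:dual}, (iii), and Markov's inequality, with high probability $|\mathcal E|\le N^{C_1}$ for a constant $C_1$, and all words of $\mathcal E\setminus\{0,\ones\}$ have weight within $N^{2/3}$ of $N'/2$. Fix an integer $s_1>3C_1$. Let $e$ be a sum of $s_1$ or $s_1+1$ independent uniform unit vectors, with the number chosen by a fair coin. Then $\E(-1)^{\ones\cdot e}=0$, and $|\E(-1)^{y\cdot e}|\le(3N^{-1/3})^{s_1}$ for every other nonzero $y\in\mathcal E$. By Fourier inversion, $e$ lies in any given coset of $\mathcal E^\perp$ with probability at least
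\[
 |\mathcal E|^{-1}\bigl(1-N^{C_1}(3N^{-1/3})^{s_1}\bigr)>0 .
\]
The covering radius is therefore at most $s_1+1$.

By (iii), some $v^*\in\C$ begins with the bits $0,1$. Given an offset $c$, let $c',c''$ be $c$ and $c+v^*$ with the first nucleotide removed. There are $v',v''\in\C'$ such that $c'+v'$ and $\sigma^{-1}(c''+v'')$ differ in at most $s_1+1$ bits. Restoring the first nucleotides of $c'+v'$ and $c''+v''$ gives two distinct words of the coset. They have a common subsequence of length $n-s_0$, where $s_0=s_1+3$. With probability $p_D^{s_0t}$, the other symbols of either word are deleted immediately in all reads. The outputs are then reads of the common subsequence, so the overlap is at least $p_D^{s_0t}$.
\end{proof}

\subsection{Long runs in every coset of small redundancy}
The difficulty of locating the boundary between two long runs is a standard example in trace reconstruction~\cite{BKKM}. We place linearly many such boundaries inside an arbitrary coset code.

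\begin{lemma}[A strong converse for all coset codes]\label{lem:runs}
Let $p_D>0$ and fix $\rho<p_D/(51t)$. Every sequence of coset codes with codimension at most $\rho n$ has $\Pmax\to1$.
\end{lemma}
\begin{proof}
Put $a=\lceil8t/p_D\rceil$, $u=\mathrm A^{a-1}\mathrm C^a$, and $u'=\mathrm A^a\mathrm C^{a-1}$. Compare each word with $\mathrm A^a\mathrm C^a$. Given the numbers of $\mathrm A$'s and $\mathrm C$'s that escape immediate deletion, a read has the same law for all three words. The likelihood ratio of $\mathrm{Bin}(a-1,1-p_D)$ to $\mathrm{Bin}(a,1-p_D)$ at $j$ is $(a-j)/(ap_D)$. Their $\chi^2$ divergence is thus $(1-p_D)/(ap_D)$. Each comparison has $t$-read relative entropy at most $1/8$ nats, and total variation at most $1/4$ by Pinsker's inequality. Hence $\omega_t(u,u')\ge1/2$.

Let $L=2a-1\le17t/p_D$, and cut the word into $q=\lfloor n/L\rfloor$ blocks and a remainder. The codimension $r_0$ is at most $(1/3-\epsilon)q$ for a fixed $\epsilon>0$ and large $n$. Choose $r_0$ coordinates whose columns form a basis in a parity-check matrix, and choose $q'=q-r_0$ blocks avoiding them. Fill each chosen block with $u$ or $u'$, and put zeros elsewhere. At least $2^{q'-r_0}$ of these words share a syndrome. Adding one vector supported on the basis coordinates moves all of them into the code.

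Give the decoder the block boundaries. Because the overlap is at least $1/2$, the reads of a chosen block can be simulated from its binary choice sent through an erasure channel with erasure probability $1/2$. With probability $1-o(1)$, at most $q'/2+q^{2/3}$ choices are unerased. The average success probability on our subcode is therefore at most
$o(1)+2^{r_0-q'/2+q^{2/3}}\le o(1)+2^{-3\epsilon q/2+q^{2/3}}=o(1)$.
\end{proof}

\section{Small lists for every stored word}\label{sec:lists}
We replace the uniform-input posterior in the lists of~\cite{KasaiDNA} by a minimax score.

\begin{lemma}[Worst-case channel lists]\label{lem:lists}
For every $\eta>E_t$ and all large $n$, there are lists $\T_n(y^{[t]})\subseteq\A^n$ of size at most $2^{n\eta}$ such that
$\max_x\Prob\{x\notin\T_n(Y^{[t]})\mid X=x\}\le2^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
Fix $m$. Consider kernels $Q(\cdot\mid y^{[t]})$ on $\A^m$ that are everywhere at least $4^{-m}/2$. The loss of $Q$ at $x$ is $\E[-\log Q(x\mid Y^{[t]})\mid X=x]$. For each prior, the equal mixture of its posterior and the uniform law has mean loss at most $E_{m,t}+1$. Since $-\log$ is convex, the vectors dominating some loss vector form a convex set. If this set missed the open orthant where all coordinates are below $E_{m,t}+2$, a separating hyperplane would give a prior under which every kernel has mean loss at least $E_{m,t}+2$. Thus one kernel $Q$ has loss below $E_{m,t}+2$ at every $x$.

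Put $q=\lfloor n/m\rfloor$. The list is empty if some read is longer than $(\lambda+1)n$. Otherwise it contains $x$ if some partition of each read into $q+1$ possibly empty pieces satisfies
\[
 \prod_{i=1}^qQ(x_i\mid y_i^{[t]})\ge2^{-q(E_{m,t}+3)},
\]
where $x_1,\ldots,x_q$ are the full blocks of $x$. One partition admits at most $4^m2^{q(E_{m,t}+3)}$ words, and there are $2^{O(n\log m/m)}$ partitions. Since $E_{m,t}\le mE_t$, a large fixed $m$ gives the size bound. At the true partition, the terms $-\log Q$ are independent, lie in $[0,2m+1]$, and have means below $E_{m,t}+2$. Hoeffding's inequality and the exponential tail of the read lengths give the miss bound.
\end{proof}

The next step counts linearly independent tuples, following Zyablov and Pinsker~\cite{ZP}.

\begin{lemma}[Reduction to pairs]\label{lem:reduction}
Fix $\rho>E_t$, and let $\HH$ be uniform with $\lfloor\rho n\rfloor$ rows. There is a constant $j$ such that, with high probability, every code $\X$ contained in a coset of $\ker\HH$ satisfies
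\[
 \Pmax(\X)\le2^{-\Omega(n)}+2^j\max_{x\ne x'\in\X}\omega_1(x,x').
\]
\end{lemma}
\begin{proof}
Choose $E_t<\eta<\rho$ and an integer $j>6/(\rho-\eta)$, and put $\theta=2^{-n(\rho-\eta)/2}$. The weights $w_x(z)=\Prob\{x+z\in\T_n(Y^{[t]})\mid X=x\}$ sum to at most $2^{n\eta}$. Suppose that $\ker\HH\setminus V$ has weight above $\theta$ for every subspace $V$ of dimension less than $j$. Then the sum of $\prod_{i\le j}w_x(z_i)$ over ordered independent tuples in $\ker\HH$ exceeds $\theta^j$. Its expectation is at most $(2\theta^2)^j$, so this has probability at most $(2\theta)^j\le8^{-n}$ for large $n$. With high probability, every $x$ therefore has a subspace $V_x$ of dimension less than $j$ such that $\ker\HH\setminus V_x$ has weight at most $\theta$.

Decode to a most likely word of $\X\cap\T_n(Y^{[t]})$. An error at $x$ requires a list miss, a listed codeword outside $x+V_x$, or another codeword $x'\in x+V_x$ that is at least as likely as $x$. The first two events are exponentially unlikely. For each $x'$, the last has probability at most $\omega_t(x,x')\le\omega_1(x,x')$.
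\end{proof}

\section{Which pairs of words can be confused?}\label{sec:pairs}
In this section $p_T>0$ and $\gamma\ne0$. Otherwise the reads are independent of the input, $E_t=2$, and there is no achievability claim. Set
\begin{equation}\label{eq:scales}
 s=\lceil\log n\rceil,\qquad k=s^8,\qquad
 b=\lceil(\log s)^2\rceil,\qquad \tau_n=2^{-n^{1/5}}.
\end{equation}
Words $x,x'\in\A^n$ are \emph{confusable} if $\omega_1(x,x')\ge\tau_n$. A probability is \emph{negligible} if it decays faster than every power of $n$. All estimates are uniform in the words.

\subsection{Estimating a function of an input prefix}
We use the generating-function method of trace reconstruction~\cite{DOS,NP}, in the multisymbol form developed in~\cite{CDLSS,Chase}. A weak quantitative bound is enough.

\begin{lemma}[Prefix estimator]\label{lem:prefix}
There is a positive integer $b_0=O(b^2)$ with the following property. For every $f:\A^b\to[0,1]$ there is $\widetilde f:\A^{b_0}\to\mathbb R$ with $|\widetilde f|\le2^{O(b^2)}$ such that a read $Y$ of any infinite input $x$ satisfies
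$|\E\widetilde f(Y_1^{b_0})-f(x_1^b)|\le2^{-b}$.
\end{lemma}
\begin{proof}
Let $T(j,g)$ be $\gamma$ times the probability that output $j+1$ is the copy of input $g+1$. Then
\[
 \sum_jT(j,g)z^j=\frac{\gamma p_T}{1-p_Iz}\,\Gamma(z)^g,\qquad
 \Gamma(z)=\frac{p_D+p_Tz}{1-p_Iz}.
\]
We first invert $T$ approximately. For a sequence with $|c_g|\le1$, put $F(\zeta)=\sum_gc_g\zeta^g$ and $\mu_j=\sum_gT(j,g)c_g$. Let $\psi(w)=(w+p_D)/(1+p_Dw)$, an automorphism of the unit disk. Since $\Gamma(0)=\psi(0)$ and $\Gamma'(0)>0$, the function $z(w)=\Gamma^{-1}(\psi(w))$ is analytic near zero and vanishes there. Near zero,
\[
 F(\psi(w))=\frac{1-p_Iz(w)}{\gamma p_T}\sum_j\mu_jz(w)^j=:\sum_iF_iw^i .
\]
By Cauchy's estimate, $F_i$ is a real linear combination of $\mu_0,\ldots,\mu_i$ whose coefficients are $2^{O(i+1)}$ in size and do not depend on $(c_g)$.

Choose $\varrho<1$ with $|\psi^{-1}(\zeta)|\le\varrho^2$ on $|\zeta|=1/2$. The bound $|F(\zeta)|\le1/(1-|\zeta|)$ gives $F_i=O(\varrho^{-i})$. On that circle, $F(\zeta)$ is therefore within $O(\varrho^J)$ of $\sum_{i<J}F_i\psi^{-1}(\zeta)^i$. Extract the coefficient of $\zeta^g$ and take a suitable $J=O(b)$. For each $g<b$ we obtain numbers $\alpha_g(j)$, independent of the sequence, with
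\begin{equation}\label{eq:inverse}
 \Bigl|c_g-\sum_{j<J}\alpha_g(j)\mu_j\Bigr|\le16^{-b},\qquad
 \sum_{j<J}|\alpha_g(j)|\le2^{O(b)}.
\end{equation}
Equivalently, $\sum_j\alpha_g(j)T(j,\cdot)$ is within $16^{-b}$ of the $g$th unit vector in $\ell^1$.

A nonconstant character of $\A^b$ is a product of nontrivial characters $\chi_1,\ldots,\chi_v$ at increasing positions. Write it as $\chi_{\boldsymbol g}$, where $g_i$ positions are skipped just before the $i$th factor. Each $\chi_i$ has mean zero on an insertion, and its mean on a copy is $\gamma$ times its value on the original. The channel restarts after each copy, so
\[
 \E\chi_{\boldsymbol j}(Y)=\sum_{\boldsymbol g'}\chi_{\boldsymbol g'}(x)\prod_{i\le v}T(j_i,g_i').
\]
By \cref{eq:inverse}, $\sum_{\boldsymbol j}\chi_{\boldsymbol j}(Y)\prod_i\alpha_{g_i}(j_i)$ estimates $\chi_{\boldsymbol g}(x)$ with bias at most $(1+16^{-b})^b-1\le2b\,16^{-b}$. It uses at most $bJ$ outputs and is bounded by $2^{O(b^2)}$. Finally, $f$ has $4^b$ Fourier coefficients of modulus at most one, and $2b\,4^{-b}\le2^{-b}$.
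\end{proof}

\subsection{Confusable words agree locally}
Put $k_0=\lfloor\lambda k-k^{3/4}\rfloor$. An \emph{observation} of $u\in\A^k$ is formed as follows. Take a read of $u$, append $e$ independent uniform symbols with probability $(1-p_I)p_I^e$, and keep the last $k_0$ symbols. If the read itself is shorter than $k_0$, return a failure symbol instead; this has negligible probability. Let $\nu_u$ be the resulting law. Call $u,u'$ \emph{neighbors}, written $u\sim u'$, if $\omega(\nu_u,\nu_{u'})\ge n^{-4}$.

Extend $x,x'\in\A^n$ to the right by $\mathrm A$'s. For $k<i\le n$, their \emph{contexts} at $i$ are $u_i=x_{i-k}\cdots x_{i-1}$ and $u_i'=x'_{i-k}\cdots x'_{i-1}$. Their \emph{continuations} $v_i,v_i'$ are the $b$ symbols starting at $i$. Position $i$ is \emph{matched} if some $k<a\le n$ has $u_a\sim u_i'$ and $v_a=v_i'$.

\begin{lemma}[Local matching]\label{lem:match}
If $x,x'$ are confusable, only $O(n2^{-b})$ positions are unmatched.
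\end{lemma}
\begin{proof}
We construct a statistic of one read that detects unmatched positions. For each $i$, let
\[
 \mathcal B_i=\{y\in\A^{k_0}:\nu_{u_i'}(y)>\nu_{u_a}(y)
       \text{ for all }a\text{ with }u_a\not\sim u_i'\}.
\]
Then $\nu_{u_i'}(\A^{k_0}\setminus\mathcal B_i)\le n^{-3}$, and $\nu_{u_a}(\mathcal B_i)\le n^{-4}$ whenever $u_a\not\sim u_i'$. Let $f_y(v)$ indicate that $y\in\mathcal B_i$ and $v=v_i'$ for some unmatched $i$. For a read $Y$, write $O_j=Y_{j-k_0+1}^j$ and set
\[
 \Phi=\sum_{j=k_0}^{|Y|-b_0}\widetilde f_{O_j}(Y_{j+1}^{j+b_0}).
\]
Each term is bounded by $2^{O(b^2)}=n^{o(1)}$.

Suppose the input is $x$, and continue the read through its extension. Let $I_j$ be the index at the head of the queue just after output $j$. Conditional on the history up to that moment, the remaining output is a fresh read starting at $I_j$. Changing the summation range to $\{j\ge k_0:k<I_j\le n\}$ affects $O(k)$ terms in expectation. Thus \cref{lem:prefix} gives
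\begin{equation}\label{eq:mean}
 \E\Phi=\E\sum_{j\ge k_0:\ k<I_j\le n}f_{O_j}(v_{I_j})+O(n2^{-b}).
\end{equation}
We have $I_j=a$ only at the copy of input $a-1$ or at an insertion before input $a$. The $e$th such insertion occurs with probability $p_I^e$. Hence, for $\mathcal B\subseteq\A^{k_0}$,
\begin{equation}\label{eq:visits}
 \E\,\#\{j\ge k_0:I_j=a,\ O_j\in\mathcal B\}
 \le\frac{\nu_{u_a}(\mathcal B)+\nu_{u_a}(\text{failure})}{1-p_I}.
\end{equation}
Both formulas also hold for input $x'$, with primes.

Under $x$, a nonzero term with $I_j=a$ requires $O_j\in\mathcal B_i$ for an unmatched $i$ with $v_i'=v_a$. This forces $u_a\not\sim u_i'$. By \cref{eq:visits}, the sum in \cref{eq:mean} has mean $O(n^{-2})$. Under $x'$, each unmatched $i$ contributes at least $1-d-o(1)$. Indeed, input $i-1$ is copied with probability $1-d$, this happens before output $k_0$ with negligible probability, and \cref{eq:visits} bounds the visits outside $\mathcal B_i$. If $U$ positions are unmatched, the two means of $\Phi$ differ by at least $(1-d-o(1))U-O(n2^{-b})$.

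For concentration, replace every emission longer than $n^{1/4}$ by the empty word. This changes the read with probability $2^{-\Omega(n^{1/4})}$ and changes $\E\Phi$ by $o(1)$. Since $\Phi$ sums one fixed function over all windows of length $k_0+b_0$, changing one truncated emission changes it by at most $n^{1/4+o(1)}$. McDiarmid's inequality gives $\Prob\{|\Phi-\E\Phi|>n2^{-b}\}<\tau_n/2$ under either input. By \cref{eq:overlap}, the means for confusable words differ by at most $2n2^{-b}$. This bounds $U$.
\end{proof}

\subsection{Counting confusable pairs}
A context with few neighbors tells us where to copy the continuation from. A context with many neighbors is itself cheap to describe. These two savings give the following bound.

\begin{proposition}[Number of confusable pairs]\label{prop:pairs}
For every $\eta>E_t$, at most $2^{2n\max\{1,\eta\}+o(n)}$ ordered pairs in $\A^n$ are confusable.
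\end{proposition}
\begin{proof}
We first show that, for $u\in\A^k$ and every interval $I\subseteq\{1,\ldots,k\}$,
\begin{equation}\label{eq:neighbors}
 \#\{u'_I:u'\sim u\}\le2^{\eta|I|+o(k)}.
\end{equation}
This is immediate if $|I|\le k^{3/4}$. Otherwise, note that an observation omits at most $3k^{3/4}$ initial symbols, except with negligible probability. The part of the read emitted by $u'_I$ is then one of $2^{o(k)}$ words determined by the observation. Given $t$ independent observations, take the union of the lists $\T_{|I|}$ over all these choices. The union has size at most $2^{\eta|I|+o(k)}$, and under $\nu_{u'}^{\otimes t}$ it misses $u_I'$ with negligible probability. If $u'\sim u$, \cref{eq:overlap} shows that under $\nu_u^{\otimes t}$ it contains $u_I'$ with probability at least $n^{-4t}/2$. Summing over the distinct restrictions proves \cref{eq:neighbors}.

We now describe a confusable pair by a short binary string. Consider the family of its at most $2n$ contexts, counted with multiplicity. Call a context \emph{crowded} if it has at least $k^3$ neighbors in this family. Random sampling gives $O(n\log n/k^3)$ representatives such that every crowded context has a representative as a neighbor. Writing them out takes $o(n)$ bits.

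Let $\mathcal K$ and $\mathcal K'$ be the sets of positions covered by crowded contexts of $x$ and $x'$. At the cost of one bit for exchanging the words, assume $|\mathcal K|\ge|\mathcal K'|$. A minimal subcover by intervals covers no point more than twice. Each set can thus be partitioned into at most $2n/k$ intervals, each inside a crowded context. For each interval, specify its location, the location of that context, and a representative, using $O(\log n)$ bits. Then specify its content using \cref{eq:neighbors}. This takes $\eta(|\mathcal K|+|\mathcal K'|)+o(n)$ bits in total. Write out the rest of $x$ using $2(n-|\mathcal K|)$ bits.

Complete $x'$ from left to right. Let $i$ be its first unknown position. If $i>k$, $i-1\notin\mathcal K'$, and $i$ is matched, then $u_i'$ is known and is not crowded. A choice among fewer than $k^3$ positions of $x$ supplies the next $b$ symbols. In every other case, write out $x_i'$. There are at most $n/b+1$ steps of the first kind. By \cref{lem:match}, there are at most $k+2n/k+O(n2^{-b})$ of the second. Each step takes $O(\log k)$ bits, so the total is $o(n)$.

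The full description has at most $2(n-|\mathcal K|)+2\eta|\mathcal K|+o(n)\le2n\max\{1,\eta\}+o(n)$ bits.
\end{proof}

\subsection{Why a few pilots remove the shifts}
Fixed synchronization symbols are also the mechanism behind the affine codes of~\cite{CGHL}. Here their density tends to zero while the noise remains fixed.

\begin{proposition}[Pilots]\label{prop:pilots}
One can prescribe the symbols at $o(n)$ positions so that any two confusable words obeying the prescription have Hamming distance $o(n)$.
\end{proposition}
\begin{proof}
Put $w=s^5$. At each positive multiple $js^7$ where it fits, start a header. It consists of the \emph{flag} $\mathrm A^w$, followed by $s$ runs $\mathrm C^w$ or $\mathrm G^w$ spelling $j$ in binary. Outside the headers, put $\mathrm G$ at every multiple of $s$. Prescribe each remaining position independently with probability $b^{-1/8}$, using a uniform symbol. The expected number of pilots is $o(n)$.

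We claim that $u_a\sim u_i'$ implies $|a-i|\le2k$. Consider an observation of a context. By Bernstein's inequality, except with negligible probability, the emitted length and letter counts of every input interval of length $v$ are within $s\sqrt v+s^2$ of their means, and at most $s^2$ symbols are appended. If the interval contains a letter $v_0$ times, the mean output count of that letter is
$\lambda v/4+(1-d)\gamma(v_0-v/4)$.
Thus each output window of length $\lfloor\lambda w\rfloor$ corresponds, up to $O(s^2)$ end symbols, to an input interval of length $w+O(s^{3.5})$. Its letter counts estimate those of the interval within $O(s^{3.5})$.

Accept a window if the estimated number of $\mathrm A$'s is at least $w-s^{3.75}$. A window starting at the emission of a flag is accepted. Outside flags, any $s$ consecutive positions include a letter other than $\mathrm A$. An accepted window therefore corresponds to an interval within $O(s^{4.75})=o(w)$ of a flag. The drift across a header is $O(s^4)=o(w)$, so the $s$ consecutive windows after the first accepted one reveal the header number. Hence an observation identifies a header meeting its context, except with negligible probability. Contexts with $|a-i|>2k$ meet no common header, and \cref{eq:overlap} proves the claim.

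Call $i$ \emph{rigid} if, for every $a\ne i$ with $|a-i|\le2k$, some $0\le j<b$ has different symbols prescribed at $i+j$ and $a+j$. Suppose that $i$ is farther than $3k$ from both ends and that $[i,i+b)$ avoids the headers. For each $a$, we can choose at least $b/6$ disjoint pairs $\{i+j,a+j\}$ with $i+j$ not divisible by $s$. These pairs receive different prescribed symbols independently, each with probability at least $\frac34b^{-1/4}$. Thus $i$ fails to be rigid with probability at most $4k\exp(-b^{3/4}/8)=o(1)$. Fix a realization with $o(n)$ pilots and $o(n)$ nonrigid positions.

If $i$ is rigid and matched, the claim forces its match to be $a=i$, so $x_i=x_i'$. \Cref{lem:match} completes the proof.
\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}
\begin{proof}[Proof of \cref{thm:mn}]
The law of $\C(G)$ is invariant under coordinate permutations. For $\ell\le6$, \cref{lem:mn} verifies the hypotheses of \cref{lem:shift}, which proves (a).

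For (b), fix a small $\epsilon>0$. By \cref{lem:mn}, with high probability
\begin{equation}\label{eq:mn-event}
 S_w\le\tbinom Nw2^{K-N+2\epsilon N}\qquad(0<w<N).
\end{equation}
This event is permutation invariant and implies $|\C^0(G)|\le2^{K+2\epsilon N}$. Also $\ones\notin\C^0(G)$. For distinct $x,x'$, the probability that \cref{eq:mn-event} holds and $x+x'\in\C^0(G)$ is therefore at most $2^{K-N+2\epsilon N}$. Given such a graph, the uniform offset puts $x$ in the code with probability at most $2^{K-N+2\epsilon N}$. Since $R\le3/7$, the product is at most $2^{-16n/7+8\epsilon n}$.

At most $4^n\binom n{\lfloor n/60\rfloor}^24^{n/60}\le2^{2.278n}$ pairs share a subsequence of length $n-\lfloor n/60\rfloor$. Since $2.278<16/7$, with high probability the code contains no such pair of distinct words. Its insertion--deletion distance then exceeds $n/30$. The distance from the input to its first read is at most a sum of $n$ independent variables with geometric tails and mean
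$p_I/(1-p_I)+d+2(1-d)p_S<0.0161<1/60$.
Nearest-codeword decoding thus has exponentially small error at every codeword. With high probability $A$ is injective, so the punctured variables are recovered as well.
\end{proof}

\begin{proof}[Proof of \cref{thm:best}]
\Cref{lem:runs} gives the lower bound in \cref{eq:best}. For the upper bound, fix $E_t<\rho<2$. With high probability, a uniform $\HH$ with $\lfloor\rho n\rfloor$ rows satisfies \cref{lem:reduction}, and a union bound shows that $\ker\HH$ has Hamming distance $\Omega(n)$. Take a word $c$ obeying the pilots of \cref{prop:pilots}. Let $\X$ consist of all words of $c+\ker\HH$ that obey them. This is an affine subspace of dimension at least $(2-\rho)n-o(n)$. It contains no two distinct confusable words, so $\Pmax(\X)=O(\tau_n)$. The estimates in \cref{eq:low} are proved in \cref{app:low}.
\end{proof}

\begin{proof}[Proof of \cref{thm:random}]
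Put $\rho=2-r$. For (a), choose $\max\{1,E_t\}<\eta<\rho$ and fix $c$. Two distinct words other than $c$ both lie in $c+\ker\HH$ with probability $2^{-2\lfloor\rho n\rfloor}$. By \cref{prop:pairs}, the expected number of confusable pairs of this kind tends to zero. A word confusable with $c$ lies in the list formed from reads of $c$ with probability at least $\tau_n^t/2$, by \cref{eq:overlap,lem:lists}. There are at most $2^{n\eta+o(n)}$ such words, and with high probability none other than $c$ is in the code. Now apply \cref{lem:reduction}.

For (b), append random rows until $\HH$ has $n$ rows; this only shrinks the code. The kernel has at least $2^n$ words, and $\E S_w=\binom Nw2^{-n}$ for $w>0$. Since $h_2(0.1)<1/2$, with high probability all nonzero dual words have weight in $[0.1N,0.9N]$. Thus \cref{lem:shift} applies.

For (c), choose $m$ and a prior $P$ on $\A^m$ with $H(X^m\mid Y^{[t]})>m\rho$, and put $I=I(X^m;Y^{[t]})$. Let $\mathcal S$ consist of the words with $q=\lfloor n/m\rfloor$ blocks from the support of $P$, one fixed empirical block law tending to $P$, and a fixed remainder. Then $|\mathcal S|=2^{qH(P)+o(n)}$.

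We use the following theorem of Alon et al.~\cite{ADMPT}. For every $\epsilon>0$ there is $c_\epsilon$ such that a uniform linear map to $\F^j$ sends any fixed set of at least $c_\epsilon j2^j$ vectors onto $\F^j$ with probability at least $1-\epsilon$. Split $\mathcal S$ into groups of size $\lceil n^22^{\rho n}\rceil$, discarding the remainder. By Markov's inequality, with high probability half of the groups meet every coset of $\ker\HH$. Every coset then contains at least $2^{q(I+2\epsilon')}$ words of $\mathcal S$, for a fixed $\epsilon'>0$.

Give the decoder the block boundaries. Let $W$ be the resulting product channel, and let $Q$ be its output law under $P^{\otimes q}$. The law of large numbers gives $W(Y\mid x)\le2^{q(I+\epsilon')}Q(Y)$ with probability $1-o(1)$, uniformly in $x\in\mathcal S$. Summing over decoding regions bounds the average success probability on these codewords by $o(1)+2^{-q\epsilon'}$.
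\end{proof}

\section{Conclusion}
The average over messages in the MN coding theorem of~\cite{KasaiDNA} cannot be replaced by a maximum. When deletions occur and all error probabilities are at most $0.004$, typical $(\ell,3,3)$ cosets protect every message exactly when $\ell\ge7$. In the low-noise regime of \cref{thm:best}, with three or more reads, even the best coset codes need redundancy of order $p/t$. This exceeds the redundancy at the SIR by an unbounded factor.

We have not determined the MN threshold at higher noise or the leading constant in $2-C_t^{\rm cos}$. For one or two reads, our results do not decide whether specially designed coset codes can reach the SIR under maximal error.

\appendix
\crefalias{section}{appendix}
\section{Weight estimates for MN codes and their duals}\label{app:mn}
We use three results for fixed $\ell\ge4$ from~\cite[App.~A and Lemmas~3 and~5]{KasaiDNA}. They rest on the parity and distance estimates of~\cite{KasaiMAP}.
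\begin{enumerate}
\item[(M1)] The expected number of solutions of $Au+Bv=0$ with $\wt(u)=\alpha K$ and $\wt(v)=\beta N$ is at most $(3N+1)^22^{Nh_2(\alpha)(h_2(\beta)-1+R)}$.
\item[(M2)] For some $\delta_0>0$, with high probability $A$ is injective and all nonzero words of $\C(G)$ have weight above $\delta_0N$.
\item[(M3)] Fix $\eta<1-R$. Any fixed set of at most $2^{N\eta}$ words contains, in expectation, exponentially few words of $\C(G)$ with weight in $[\delta_0N,(1-\delta_0)N]$.
\end{enumerate}

\begin{lemma}\label{lem:mn}
For $\ell\ge4$ and small fixed $\epsilon>0$, \cref{eq:mn-event} holds with high probability. For $\ell\in\{4,5,6\}$, the code $\C(G)$ satisfies (i)--(iii) of \cref{lem:shift} with high probability.
\end{lemma}
\begin{proof}
By (M1) and Markov's inequality, with high probability $S_w\le N^{O(1)}(1+\binom Nw2^{K-N})$ for all $w$. Since $\ones\in\C(G)$, (M2) and (M3) exclude all words other than $0,\ones$ with $h_2(w/N)\le1-R-\epsilon$. This proves \cref{eq:mn-event}. Injectivity of $A$ gives $|\C(G)|\ge2^K$. Hence (ii) holds, and so does (i) when $\ell\le6$.

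For (iii), note that $\C(G)^\perp=\{B^{\mathsf T}z:A^{\mathsf T}z=0\}$. The kernel of $A^{\mathsf T}$ is a $(3,\ell)$-regular low-density parity-check code, which has linear distance~\cite{Gallager}. For the socket model, a kernel word of weight $j$ has its $3j$ sockets in at most $3j/2$ constraints. The expected number of such words is at most
\[
 \binom Nj\binom K{\lfloor3j/2\rfloor}\Bigl(\frac{3j}{2K}\Bigr)^{3j}
 \le\bigl(O(\sqrt{j/N})\bigr)^j .
\]
The sum over $1\le j\le\delta_1N$ tends to zero for small $\delta_1>0$. For even $\ell$, the kernel is closed under complementation, and $B^{\mathsf T}\ones=\ones$. For $\ell=5$, each constraint meets a zero of a kernel word, so the word has at least $K/3$ zeros. It therefore suffices to consider $z$ of relative weight $\alpha\in[\delta_1,1-\delta_1]$.

Compare the active sockets of such a $z$ with independent Bernoulli$(\alpha)$ sockets. Conditioning on their total costs a factor of at most $3N+1$, so
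\[
 \Prob\{A^{\mathsf T}z=0\}\le(3N+1)\Bigl(\frac{1+(1-2\alpha)^\ell}2\Bigr)^K\le2^{-c_1N}
\]
for a constant $c_1>0$. Every $y$ has at most $|\ker B|$ preimages under the square matrix $B^{\mathsf T}$, and (M1) with $u=0$ gives $\E|\ker B|\le N^{O(1)}$. The matrices are independent. Thus the expected number of these $z\in\ker A^{\mathsf T}$ whose image has weight outside $[\delta N,(1-\delta)N]$ is at most $N^{O(1)}2^{N(h_2(\delta)-c_1)}$. It tends to zero for small $\delta$.
\end{proof}

\section{Equivocation at low noise}\label{app:low}
We prove \cref{eq:low}. Majority alignment with look-ahead, as in~\cite{BKKM,VS}, recovers almost everything except the lengths of long periodic intervals. We then bound the cost of describing those lengths. Put
\[
 g=\lceil\log(1/p)\rceil,\qquad M=g^3,\qquad m=\lceil\sqrt g/p\rceil .
\]
A \emph{stretch} of $x\in\A^m$ is a maximal interval on which $x$ has period two, provided its length is at least $M$. Constant intervals have period two. Distinct stretches share at most one position.

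\begin{proposition}\label{prop:low}
In the regime of \cref{eq:low}, every prior on $\A^m$ satisfies
\[
 H(X^m\mid Y^{[t]})\le o(mp)+O_\kappa(p/t)\,
 \E[\text{total length of the stretches of }X^m],
\]
uniformly in the prior. The constant in $O_\kappa$ does not depend on $t$.
\end{proposition}

The total length is at most $2m$. Under uniform input, its mean is at most $2mM4^{2-M}=o(m)$. Also $\Lambda_m$ has variance $O(mp)$ and $mp\to\infty$, so $H(\Lambda_m)=O(\log(mp))=o(mp)$. Hence \cref{prop:low,eq:cut} imply \cref{eq:low}.

\begin{proof}[Proof of \cref{prop:low}]
Fix $x$. We describe it to a receiver that has the reads, charging $-\log\pi$ bits for a choice assigned probability $\pi$. By Gibbs' inequality, the mean cost bounds the conditional entropy.

\emph{Exceptional faults.}
A \emph{fault} occurs when an input symbol, in one read, is not copied immediately and correctly. Its index is the input position. Call it \emph{exceptional} in any of the following cases:
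\begin{enumerate}
\item[(1)] it involves more than one insertion, deletion, or substitution;
\item[(2)] its index is within $10M$ of an end of $x$ or of another fault in any read;
\item[(3)] its index is within $20g$ of an endpoint of a stretch;
\item[(4)] the reads contain more than $g$ faults in total.
\end{enumerate}
Case (4) has probability at most $O(\sqrt g)^g/g!=o(p^3)$. There are at most $2m/M$ stretches. The expected number of exceptional faults is therefore $O(mp^2M+pM+mpg/M)=O(mp/g^2)$.

List these faults from left to right. For each, give its read, its location after the earlier ones are undone, the correct symbol, and the endpoints of any stretch containing it. This takes $O(g)$ bits. Give its emission length in unary; lengths above two contribute $O(mp^2)$ bits in expectation. With a terminating bit, the expected cost is $o(mp)$. The receiver undoes these faults.

\emph{Repair outside stretches.}
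The receiver now performs stages $i=1,\ldots,m$. At the start of stage $i$, each read equals $x$ with some of its nonexceptional faults, and begins with $x_1\cdots x_{i-1}$. No remaining fault lies in a stretch starting before $i-1$.

A single edit becomes visible no later than one position after the run containing its index. Outside stretches this run is shorter than $M$. By (3), remaining faults inside stretches have index above $i$. Hence all remaining faults have index at least $i-M$, and by (2) at most one has index at most $i+5M$. Since $t\ge3$, a majority vote gives $x$ up to position $\min\{m,i+5M\}$.

Suppose a read $y$ has $y_i\ne x_i$. For $e=1,0,-1$, test whether $y_z=x_{z+e}$ for all $i<z\le i+2M$. These values correspond to deletion, substitution, and insertion, and the true type passes. If two values pass, then $[i+1,i+2M]$ lies in a stretch. The fault precedes that stretch, so by (3) its index is less than $i$. It is then a deletion in a run ending at $i$, or an insertion extending a run ending at $i-1$. The first case holds exactly when $x_{i-1}=x_i$. The receiver can thus always undo the fault.

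\emph{Repair inside stretches.}
Next, the receiver checks whether a stretch $[\alpha,\beta]$ starts at $\alpha=i-1$. If so, no remaining fault precedes it: the run containing such a fault would end by $\alpha$, making the fault visible by position $i$. Let $\Delta_j$ be the net length change caused by the remaining faults of read $j$ in the stretch. By (4), $|\Delta_j|\le g$.

Call $z\ge\alpha+2$ a \emph{break} of a read $y$ if $y_z\ne y_{z-2}$ or $z=|y|+1$. Read $j$ has a break at $\beta+1+\Delta_j$. Each earlier break is within $g+3$ of the index of one of its faults in the stretch. Let $z_0\ge\alpha+2$ be least such that every read has a break in $[z_0,z_0+2g]$. Faults in different reads are far apart by (2), so $\beta+1-3g\le z_0\le\beta+1-g$. By (3), the first break of read $j$ at or after $z_0$ is $\beta+1+\Delta_j$.

The receiver therefore knows $L_j=L+\Delta_j$ for each $j$, where $L=\beta-\alpha+1$. Once told $L$, it knows the whole stretch and replaces its image in every read. This establishes the conditions for the next stage.

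\emph{The cost of a length.}
If the stretch had an exceptional fault, $L$ has already been given. Otherwise $L_j$ is the length it emitted in the original read, and $L/2\le L_1\le2L$. Let $\widehat L$ be a nearest integer to $\sum_jL_j/(t\lambda)$, and put $\epsilon=\min\{pL_1/t,1/2\}$. Describe $e=L-\widehat L$ using $\pi(0)=1-\epsilon$ and $\pi(e)=\epsilon2^{-|e|-1}$ for $e\ne0$. With $\vartheta=pL/t$, the expected cost is at most
\begin{equation}\label{eq:cost}
 4\vartheta+3\E|e|+\Prob\{e\ne0\}\max\{0,\log(1/\vartheta)\}.
\end{equation}
The terms are nonnegative, so we may compute $e$ from the original emission lengths without conditioning.

From now on, constants depend only on $\kappa$. An emission length has mean $1+O(p)$, and its second and fourth central moments are $O(p)$. The centered variable $\xi=\sum_jL_j/(t\lambda)-L$ thus satisfies
\[
 \E\xi^2=O(\vartheta),\qquad \E\xi^4=O(\vartheta^2+\vartheta/t^2).
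\]
Since $|e|\le4\xi^2$, we have $\E|e|=O(\vartheta)$. Fix a small constant $c_2>0$. If $c_2t^{-8}\le\vartheta\le1$, the fourth moment gives $\Prob\{e\ne0\}=O(\vartheta^{5/4})$. If $\vartheta<c_2t^{-8}$ and at most one insertion or deletion occurs, then $|\xi|\le(1/3+L|1-\lambda|)/\lambda<1/2$. In this range $\Prob\{e\ne0\}=O((tLp)^2)=O(t^4\vartheta^2)=O(\vartheta^{3/2})$. Thus \cref{eq:cost} is always $O(pL/t)$. Summing over the stretches proves the proposition.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{KasaiDNA} K.~Kasai, ``MacKay--Neal codes for DNA channels under block-MAP decoding,'' arXiv:2610.38440, 2026.
\bibitem{KasaiMAP} K.~Kasai, ``MacKay--Neal codes achieve capacity under MAP decoding,'' arXiv:2610.10277, 2026.
\bibitem{Ahlswede} R.~Ahlswede, ``Group codes do not achieve Shannon's channel capacity for general discrete channels,'' \emph{Ann. Math. Statist.}, vol.~42, 1971.
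\bibitem{AG} R.~Ahlswede and J.~Gemma, ``Bounds on algebraic code capacities for noisy channels, I and II,'' \emph{Information and Control}, vol.~19, 1971.
\bibitem{AFC} K.~A.~S. Abdel-Ghaffar, H.~C. Ferreira, and L.~Cheng, ``On linear and cyclic codes for correcting deletions,'' \emph{Proc. ISIT}, 2007.
\bibitem{CGHL} K.~Cheng, V.~Guruswami, B.~Haeupler, and X.~Li, ``Efficient linear and affine codes for correcting insertions/deletions,'' \emph{Proc. SODA}, 2021.
\bibitem{VHT} N.~Verma, C.~Hollanti, and R.~Tajeddine, ``A generalized half-Singleton bound for list decoding of insertion/deletion errors,'' arXiv:2610.23270, 2026.
\bibitem{LTZ} H.~Liu, C.~Tang, and Z.~Zhou, ``The insertion-deletion distance of linear codes under random coordinate permutations,'' arXiv:2611.32240, 2026.
\bibitem{GSY} R.~Gabrys, S.~Singhvi, and E.~Yaakobi, ``Making every edit count: Efficient binary edit correction at the Gilbert--Varshamov bound,'' arXiv:2611.04023, 2026.
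\bibitem{BLS} J.~Brakensiek, R.~Li, and B.~Spang, ``Coded trace reconstruction in a constant number of traces,'' \emph{Proc. FOCS}, 2020.
\bibitem{Csiszar} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{BKKM} T.~Batu, S.~Kannan, S.~Khanna, and A.~McGregor, ``Reconstructing strings from random traces,'' \emph{Proc. SODA}, 2004.
\bibitem{ZP} V.~V. Zyablov and M.~S. Pinsker, ``List concatenated decoding,'' \emph{Problemy Peredachi Informatsii}, vol.~17, 1981.
\bibitem{DOS} A.~De, R.~O'Donnell, and R.~A. Servedio, ``Optimal mean-based algorithms for trace reconstruction,'' \emph{Proc. STOC}, 2017.
\bibitem{NP} F.~Nazarov and Y.~Peres, ``Trace reconstruction with $\exp(O(n^{1/3}))$ samples,'' \emph{Proc. STOC}, 2017.
\bibitem{CDLSS} X.~Chen, A.~De, C.~H. Lee, R.~A. Servedio, and S.~Sinha, ``Polynomial-time trace reconstruction in the smoothed complexity model,'' \emph{Proc. SODA}, 2021.
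\bibitem{Chase} Z.~Chase, ``Separating words and trace reconstruction,'' \emph{Proc. STOC}, 2021.
\bibitem{ADMPT} N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank, and G.~Tardos, ``Linear hash functions,'' \emph{J. ACM}, vol.~46, 1999.
\bibitem{Gallager} R.~G. Gallager, \emph{Low-Density Parity-Check Codes}, MIT Press, 1963.
\bibitem{VS} K.~Viswanathan and R.~Swaminathan, ``Improved string reconstruction over insertion-deletion channels,'' \emph{Proc. SODA}, 2008.
\end{thebibliography}
\end{document}
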